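\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\fotwo}{\ensuremath{\mathbf{FO}^2}}
\newcommand{\ctwo}{\ensuremath{\mathbf{C}^2}}
\newcommand{\wfomc}{\mathsf{WFOMC}}
\newcommand{\Pred}{\mathit{Pred}}
\newcommand{\CirPred}{\mathit{CirPred}}
\newcommand{\Linear}{\mathit{Linear}}

\title{Caching Suffices for Lifting Ordered Domains\\ with Predecessor Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted first-order model counting (WFOMC) for two-variable logic takes time polynomial in the domain size, even when a sentence may refer to a linear order and to its first $k$ predecessor relations. Zou et al.\ proved this with a dynamic program over cell configurations and windows of recent elements. We give a shorter, self-contained proof. We delete the first element, absorb its interactions into the weights of the other elements, and recurse with a cache. Only polynomially many subproblems arise, because each is described by a bounded number of products, and products of at most $n$ numbers from a fixed finite set take polynomially many values. The argument uses no cell configurations, no windows and no logical encoding of the predecessor relations. It is no longer for general $k$ than for the plain linear order.
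\end{abstract}

\section{Introduction}

Inference in many statistical relational models reduces to \emph{weighted first-order model counting} (WFOMC), the problem of adding up the weights of all models of a sentence over a domain of size $n$. For the two-variable fragment \fotwo{}, this sum can be computed in time polynomial in $n$~\cite{vdb11,vmd14}. A fragment with this property is called \emph{domain-liftable}.

Models of sequential data also need to speak about order and distance. If the domain consists of days, for example, then $\forall x\forall y: \mathit{Open}(x)\land \Pred_7(x,y)\Rightarrow \mathit{Open}(y)$ says that a shop open on some day is open a week later. T\'oth and Ku\v{z}elka~\cite{tk23} showed that \fotwo{} stays domain-liftable with a linear order and its first two predecessor relations, and left the general case open. Zou et al.~\cite{zou25} settled it for every fixed number $k$ of predecessor relations.

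Their proof builds the models one element at a time. It groups them by how many elements lie in each cell (1-type) and by the cells of the last $k$ elements. An update has to take these $k$ elements out of the counts, weigh near and far elements separately, and shift the window, which is incomplete during the first steps. The proof then verifies that the table keeps its intended meaning.

In this paper, we show that the models do not have to be grouped at all. We let each element have its own weights for the cells. Deleting the first element then leaves a smaller instance of the same problem, so there is a recursion whose correctness is just the distributive law. In every instance that it reaches, all elements after the first $k$ have the same weights, and each weight is a product of at most $n$ numbers from a fixed finite set. There are only polynomially many such instances, so caching them proves the theorem.

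Apart from the standard passage from a sentence to a sum over cells, which we also prove, this is the entire argument. We then check that the recursion meets the bound $O(p^{k+1}n^p)$ of~\cite{zou25}, where $p$ is the number of cells, and that it also handles cyclic predecessors.

\section{Related Work}

The theorem that we reprove is Theorem~2 of Zou et al.~\cite{zou25}. Their dynamic program extends the one of~\cite{tk23} for the plain linear order, and it appears again in the extended article of T\'oth et al.~\cite{toth26}. K\r{u}la et al.~\cite{kula25} use a related table on tree decompositions to handle binary evidence.

A second route is to define the predecessor relations from the order. This was done for the immediate predecessor by Charatonik and Witkowski~\cite{cw16} and for the first two predecessors in~\cite{tk23}. T\'oth et al.~\cite{toth26} point out that explicit definitions also give liftability for the $k$-th one. Such a proof needs a correct encoding and, in addition, an algorithm for the plain order. The encodings of~\cite{cw16,tk23} use counting quantifiers, so they further need the reduction of Ku\v{z}elka~\cite{kuz21}. Our proof relies on none of these results.

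The ideas that we do borrow are the following. Removing one element at a time goes back to domain recursion~\cite{vdb11}, and caching subproblems is a standard device in propositional counting~\cite{bdp03}. The closest precedent is \textsf{RecursiveWFOMC} of Meng et al.~\cite{meng24}, which treats the plain order by absorbing a removed element into the cell weights and caching the results. That algorithm reaches predecessor relations only through an encoding. What we add is to let the weights depend on the position, and to obtain the polynomial bound by counting the values that they can take.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and assume $n\ge1$. Everything in this section is standard.

\subsection{Weighted First-Order Model Counting}

An \fotwo{} sentence uses only the variables $x$ and $y$. As in~\cite{tk23}, sentences contain no function symbols or constants. For readability, predicates are unary or binary.\footnote{Nullary predicates are removed by summing over their truth values. For higher arities, include in a cell all atoms whose only variable is $x$, and in the definition of $r_d$ all atoms that contain both $x$ and $y$. A ground atom with three or more distinct arguments is unconstrained and contributes the factor $w(P)+\bar w(P)$, where $P$ is its predicate.} Each predicate $P$ has two real weights $w(P)$ and $\bar w(P)$. The \emph{weight} of a truth assignment to a set of atoms is the product of $w(P)$ over its true atoms and $\bar w(P)$ over its false atoms, where $P$ is the predicate of the atom.

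\begin{definition}
$\wfomc(\Gamma,n,w,\bar w)$ is the total weight of those truth assignments to the ground atoms over $[n]$ that satisfy $\Gamma$. A class of sentences is \emph{domain-liftable} if, for each sentence in it and each choice of weights, this number can be computed in time polynomial in $n$.
\end{definition}

For real weights, time counts arithmetic operations and comparisons. For rational weights, it counts bit operations.

\subsection{Linear Order Axiom and Predecessor Relations}

Fix $k\ge0$. The \emph{general linear order axiom}
\[
  L_k=\Linear(\le,\Pred_1,\dots,\Pred_k)
\]
requires that $\le$ is a linear order and that $\Pred_s(x,y)$ holds exactly when $y$ comes $s$ places after $x$. We call the atoms of these $k+1$ predicates \emph{order atoms}. A sentence need not use all of them, and it can express equality as $x\le y\land y\le x$.

Existential quantifiers are removed by normalization~\cite{gkv97} and Skolemization with negative weights~\cite{vmd14}. Appendix~\ref{app:skolem} gives a short proof of the form that we need.

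\begin{lemma}\label{lem:skolem}
For every \fotwo{} sentence $\Gamma$ there is a quantifier-free formula $\psi(x,y)$, with additional unary predicates of weights $\pm1$, such that $\Gamma\land L_k$ and $(\forall x\forall y:\psi(x,y))\land L_k$ have the same WFOMC for all $n$ and all weights of the original predicates.
\end{lemma}

\subsection{Cells}

We now write the count as a sum over cells, as in~\cite{beame15,tk23}. A \emph{cell} is a truth assignment to the atoms $P(x)$ and $R(x,x)$ that satisfies $\psi(x,x)$, makes $x\le x$ true, and makes every $\Pred_s(x,x)$ false. Number the cells $1,\dots,p$, and let $u(a)$ be the weight of cell $a$.

For cells $a,b$ and $d\ge1$, let $r_d(a,b)$ be the total weight of the truth assignments to the atoms $R(x,y)$ and $R(y,x)$, for all binary $R$, such that
\begin{itemize}
\item the order atoms have the values they take when $y$ comes $d$ places after $x$, and
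\item $\psi(x,y)\land\psi(y,x)$ holds when $x$ has cell $a$ and $y$ has cell $b$.
\end{itemize}
The order atoms do not distinguish distances above $k$, so
\begin{equation}\label{eq:far}
  r_d=r_{k+1}\qquad\text{for all } d>k.
\end{equation}

Relabeling the domain preserves models and weights, so all $n!$ linear orders contribute equally. Fix the natural order. The sentence grounds to
\[
  \bigwedge_{j}\psi(j,j)\ \land\ \bigwedge_{i<j}\bigl(\psi(i,j)\land\psi(j,i)\bigr).
\]
Once each element $j$ has been given a cell $c_j$, the conjuncts for different pairs $i<j$ share no unassigned atom. Hence
\begin{equation}\label{eq:cells}
  \wfomc(\Gamma\land L_k,n,w,\bar w)
  = n!\sum_{c\in[p]^n}\ \prod_{j}u(c_j)\prod_{i<j}r_{j-i}(c_i,c_j).
\end{equation}

\section{A Recursion for the Linear Order Axiom with General Predecessor Relations}
\label{sec:main}

We generalize the sum in~\eqref{eq:cells} by giving each element its own cell weights. For a list of functions $f_1,\dots,f_m:[p]\to\mathbb{R}$, put
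\[
  Z(f_1,\dots,f_m)=\sum_{c\in[p]^m}\ \prod_{j}f_j(c_j)\prod_{i<j}r_{j-i}(c_i,c_j).
\]
The empty list has $Z=1$, and the count we want is $n!\,Z(u,\dots,u)$ with $n$ copies of $u$. Split the sum according to $c_1=a$, and move each factor $r_{j-1}(a,c_j)$ into $f_j(c_j)$. This gives
\begin{equation}\label{eq:rec}
  Z(f_1,\dots,f_m)=\sum_{a\in[p]}f_1(a)\,Z(f_1^a,\dots,f_{m-1}^a),
  \qquad\text{where } f_j^a(b)=f_{j+1}(b)\,r_j(a,b).
\end{equation}
Algorithm~\ref{alg:main} evaluates this recursion and never expands the same list twice.

\begin{algorithm}[ht]
\caption{Cached evaluation of $Z(f_1,\dots,f_m)$}\label{alg:main}
\DontPrintSemicolon
\lIf{$m=0$}{\Return $1$}
\If{$(f_1,\dots,f_m)$ is not in the cache}{
  compute $Z(f_1,\dots,f_m)$ recursively by~\eqref{eq:rec} and store it\;
}
\Return the stored value\;
\end{algorithm}

\begin{theorem}[Zou et al.~\cite{zou25}]\label{thm:main}
For every fixed $k$, \fotwo{} with the axiom $\Linear(\le,\Pred_1,\dots,\Pred_k)$ is domain-liftable.
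\end{theorem}

\begin{proof}
By~\eqref{eq:cells} and~\eqref{eq:rec}, it suffices to show that the recursion reaches polynomially many lists from $(u,\dots,u)$. Let $S$ be the set of values of $u,r_1,\dots,r_{k+1}$. It has at most $p+(k+1)p^2$ members. Every list $(f_1,\dots,f_m)$ that is reached has two properties:
\begin{enumerate}
\item[(i)] $f_j=f_{k+1}$ whenever $k<j\le m$;
\item[(ii)] each $f_j(b)$ is a product of $n-m+1$ members of $S$, with repetition allowed.
\end{enumerate}
Both hold for the initial list. The step $f_j^a(b)=f_{j+1}(b)\,r_j(a,b)$ preserves (i), because for $j>k$ neither factor depends on $j$, by (i) and~\eqref{eq:far}. It preserves (ii), because it adds one factor from $S$ and shortens the list by one.

By (i), a list is determined by its length and at most $(k+1)p$ numbers. By (ii), each of these numbers has at most $(n+1)^{|S|}$ possible values, since each member of $S$ occurs in it between $0$ and $n$ times. So at most $(n+1)^{1+(k+1)p|S|}$ lists are reached. Each is expanded once, using $O(pn)$ arithmetic operations and $p$ cache lookups.

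Finally, every number computed in the recursion is a sum of at most $p^n$ products of at most $2n^2$ members of $S$. If the weights are rationals of bit length at most $\ell$, these numbers therefore have $O(\ell n^2)$ bits.
\end{proof}

\begin{remark}
The running time is polynomial in $n$ and $\ell$ together, so rational weights may be part of the input. Ku\v{z}elka~\cite[Proposition~5 and Theorem~4]{kuz21} reduces WFOMC for \ctwo{} (\fotwo{} with counting quantifiers) with cardinality constraints to WFOMC for \fotwo{} in polynomial time. The reduction leaves accompanying axioms unchanged~\cite[Lemma~2]{toth26}. Thus Theorem~\ref{thm:main} extends to that fragment, as it does in~\cite{zou25}.
\end{remark}

The count in the proof is generous. The following sharper count of the same lists is not needed for the theorem, and we defer it to Appendix~\ref{app:count}.

\begin{proposition}\label{prop:count}
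Algorithm~\ref{alg:main} expands at most $p^kn^p$ lists, and so evaluates at most $p^{k+1}n^p$ terms of~\eqref{eq:rec}. If all predicates other than $\le,\Pred_1,\dots,\Pred_k$ are unary, it expands at most $2^pp^kn$ lists.
\end{proposition}

The first bound matches the number of table updates in~\cite{zou25}. Indeed, each list is a function of one of the table indices used there. Different indices can give the same list, which is the reason for the second bound.

\section{Generalization to Cyclic Predecessor Relations}

Suppose that the axiom also provides $\CirPred_1,\dots,\CirPred_k$, where $\CirPred_s(x,y)$ says that $y$ comes $s$ places after $x$ when the order is closed into a cycle. The case $s=1$ is treated in~\cite{zou25} with a separate update rule. Here the recursion stays as it is.

Assume $n>k$, since smaller domains can be enumerated. Count the new atoms among the order atoms, and make each $\CirPred_s(x,x)$ false in every cell. For fixed $n$, the order atoms on a pair $i<j$ still depend only on $d=j-i$, so~\eqref{eq:cells} and~\eqref{eq:rec} remain valid. The functions $r_d$ come from a finite family that does not depend on $n$, so (ii) holds with a fixed set $S$.

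It remains to replace (i). The functions $r_d$ now coincide for $k<d<n-k$. In a list of length $m$, the entry $f_j$ has absorbed factors for the distances $j,\dots,n-m+j-1$. If $k<j\le m-k$, all these distances lie in that range. Hence all entries except the first $k$ and the last $k$ are equal. A list is then determined by its length and at most $(2k+1)p$ numbers, and the proof of Theorem~\ref{thm:main} again gives polynomial time.

\section{Conclusion}

We have reproved that \fotwo{} with a linear order and its first $k$ predecessor relations is domain-liftable, using one recursion and a count of its possible arguments. The predecessor relations enter that count only through~\eqref{eq:far}, which says that all large distances look alike. We have not implemented the algorithm, and how it compares with that of~\cite{zou25} in practice remains to be tested.

\appendix

\section{Proof of Lemma~\ref{lem:skolem}}\label{app:skolem}

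We use the cancellation idea of~\cite{vmd14}. Write $\Gamma$ as $\forall x\forall y:\chi$, where initially $\chi=\Gamma$, and replace each $\forall$ inside $\chi$ by $\neg\exists\neg$. Take an innermost quantified subformula of $\chi$, say $\exists y:\varphi(x,y)$; the case of $\exists x$ is symmetric. Replace it by $A(x)$, and conjoin to $\chi$ the quantifier-free formula
\[
  \bigl(B(x)\Rightarrow A(x)\bigr)\land\bigl(\varphi(x,y)\Rightarrow A(x)\land\neg B(x)\bigr).
\]
Here $A$ and $B$ are fresh, with $w(B)=-1$ and $w(A)=\bar w(A)=\bar w(B)=1$.

Fix an interpretation of the old predicates, and let $W$ be the set of elements that satisfy $\exists y:\varphi(x,y)$. The new conjunct says that $W\subseteq A$ and $B\subseteq A\setminus W$. Since $B$ occurs nowhere else, summing over it gives the factor $\sum_{B\subseteq A\setminus W}(-1)^{|B|}$. This is $1$ if $A=W$ and $0$ otherwise. When $A=W$, the replacement does not change the truth value of $\chi$. So every interpretation of the old predicates contributes the same amount as before, and the WFOMC under $L_k$ is unchanged. Each step removes one quantifier from $\chi$, and we repeat until none is left.\qed

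\section{Proof of Proposition~\ref{prop:count}}\label{app:count}

After $h<n$ steps of~\eqref{eq:rec} with cells $a_1,\dots,a_h$, the list is given by
\[
  f_j(b)=u(b)\prod_{i=1}^{h}r_{h+j-i}(a_i,b).
\]
For $h\le k$ there are at most $p^k$ such lists. For $h>k$, by~\eqref{eq:far}, the list is determined by $a_{h-k+1},\dots,a_h$ and the function
\[
  g(b)=\prod_{i=1}^{h-k}r_{k+1}(a_i,b).
\]
This function depends only on the multiset $\{a_1,\dots,a_{h-k}\}$, for which there are at most $n^{p-1}$ choices. Summing over $h=0,\dots,n-1$ gives at most $p^kn^p$ lists, each with $p$ terms. If a list is stored as its length and its first $k+1$ entries, a term costs $O((k+1)p)$ arithmetic operations and one lookup.

Now suppose that all predicates other than $\le,\Pred_1,\dots,\Pred_k$ are unary. Lemma~\ref{lem:skolem} preserves this property. Then the order atoms are the only atoms assigned in the definition of $r_{k+1}$, so $r_{k+1}$ takes values in $\{0,\rho\}$, where $\rho$ is their weight. Hence $g$ takes values in $\{0,\rho^{h-k}\}$, and there are at most $2^p$ choices of $g$ for each $h$.\qed

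\end{document}
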